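# Honest confidence sets for a sharp regression peak under arbitrary stationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression function is observed on an equispaced grid, with errors about which nothing is known except strict stationarity. Its drop from an interior mode θ lies between two given envelopes $c|x-\theta|^\rho$ and $d|x-\theta|^{\tilde\rho}$, and it need not be continuous elsewhere. For $\rho<1$ we construct a confidence set for θ that keeps its level at every sample size and under every stationary error law, without mixing, ergodicity or moments. If the function is unimodal, the set shrinks at the rate that the bound of Herrmann and Ziegler gives for the best dyadic moving average. If moreover $\tilde\rho=\rho$, the exponent need only be known to lie in a compact subinterval of $(0,1)$. Under Gaussian errors with a spectral density of power type, the diameter then has the order that is optimal when both the exponent and the error law are known. For $\rho\ge1$ and $d\ge3\cdot4^{\rho-1}c$, no set with this coverage shrinks uniformly, even over concave functions observed without noise. The main tool is an inequality showing that a bounded deterministic signal cannot conceal stationary noise.

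## 1 Introduction and assumptions

Locating the maximum of an unknown curve is a classical task of nonparametric statistics; see Parzen (1962) for densities and Müller (1985) for regression functions. We consider the fixed design model

$$Y_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Given $0<c<d$ and $0<\tilde\rho\le\rho$, let $\mathcal F=\mathcal F(\rho,\tilde\rho)$ consist of all $f:[0,1]\to\mathbb R$ having a *mode* $\theta\in[\frac13,\frac23]$ with

$$c|x-\theta|^\rho\le f(\theta)-f(x)\le d|x-\theta|^{\tilde\rho},\qquad x\in[0,1]. \tag{2}$$

These are the acuteness conditions of Herrmann and Ziegler (2004). They impose them only near θ, but for a bounded function with a well separated maximum this merely changes $c$ and $d$. Following them, we speak of a *proper peak* if $\rho<1$. We call $f$ *unimodal* if it is nondecreasing to the left of θ and nonincreasing to the right.

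Herrmann and Ziegler showed that the maximizer of a kernel estimator with bandwidth $h_n$ satisfies

$$\hat\theta_n-\theta=O\big((U_n+h_n^{\tilde\rho})^{1/\rho}\big), \tag{3}$$

where $U_n$ is the uniform rate of the stochastic part of the estimator. In model (1) there is also a discretization term $1/(nh_n)$. For a moving average of $\ell$ observations, the stochastic part has size

$$U(\ell)=\max_{1\le i\le n-\ell+1}\ \ell^{-1}|\epsilon_i+\dots+\epsilon_{i+\ell-1}|.$$

With the best dyadic window, (3) therefore yields the rate $\beta_n^{1/\rho}$, where

$$\beta_n=\min\big\{U(\ell)+(\ell/n)^{\tilde\rho}+1/\ell\ :\ \ell=1,2,4,\dots,\ \ell\le n\big\}. \tag{4}$$

The appeal of (3) is that dependence enters only through $U_n$. But $U_n$ is unknown, and without it one can neither choose the bandwidth nor say how accurate the estimate is. The usual remedy is to estimate the dependence from residuals or differences, which requires a smooth curve and restrictions on the errors (Herrmann, Gasser and Kneip, 1992; Opsomer, Wang and Yang, 2001). A function satisfying only (2) can imitate the errors, and it can also cancel them.

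Our aim is to show that for proper peaks no prior information on $U_n$ is needed. Fix $\alpha\in(0,\frac12)$. A random set $C_n=C_n(Y_1,\dots,Y_n)$, with measurable graph, will be called *honest* if

$$P(\theta\in C_n)\ge1-\alpha\quad\text{for all }f\in\mathcal F\text{ and all strictly stationary }(\epsilon_i)_{i\in\mathbb Z}. \tag{5}$$

The errors in (5) may be periodic, non-ergodic or without a mean, and their law may depend on $n$. For $\rho<1$ we construct an honest set whose diameter at unimodal functions is of order $\beta_n^{1/\rho}$. For $\rho\ge1$ and sufficiently large $d/c$, honest sets cannot shrink uniformly over unimodal functions. Thus acuteness, which governs the speed in (3), also decides whether inference is possible under unknown dependence.

Section 2 contains these results, an adaptive version, and matching lower bounds for Gaussian errors. Section 3 relates them to earlier work. In Section 4 we drop unimodality.

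## 2 Main results

We first bound the noise at one place by the average roughness of the data. We identify $f$ with the sequence $f_j=f(j/n)$ and put $L=\lfloor n/8\rfloor$. For a seminorm $p$ on $\mathbb R^{2L+1}$ and a sequence $y$, write

$$p(y;i)=p(y_{i-L},\dots,y_{i+L}),\qquad \bar p(y)=\frac1n\sum_{L<i\le n-L}p(y;i).$$

Let $(T^uy)_j=y_{j+u}$. Given $B>0$, define the deterministic quantity $e(p)=e_1(p)+e_2(p)$ by

$$e_1(p)=\sup\{p(Tz-z;0):\ |z_j-z_l|\le B\text{ for all }j,l\},$$

$$e_2(p)=\sup\{p(z;0):\ |z_{j+1}-z_j|\le B/n\text{ for all }j\}.$$

**Theorem 1** Let $f$ be any function with $\sup f-\inf f\le B$, and let the errors be strictly stationary. Let $p_1\le p_2\le\dots$ be finitely many seminorms, $i_0\in[n/4,3n/4]$ an integer, and $\eta>0$. Then

$$P\big(\text{for some }k:\ \bar p_k(Y)+e(p_k)\le\eta\ \text{ and }\ p_k(\epsilon;i_0)>1\big)\le21\sqrt\eta. \tag{6}$$

**Proof** Let $b=\lceil n/16\rceil$. For $0\le s<b$ put $Y^s=f+T^s\epsilon$. Let $S$ be the set of those $s$ for which some index $k(s)$ satisfies

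$$\bar p_{k(s)}(Y^s)+e(p_{k(s)})\le\eta,\qquad p_{k(s)}(\epsilon;i_0+s)>1.$$

By stationarity, the probability in (6) equals $\mathbb E|S|/b$. We show that $|S|\le21b\sqrt\eta$ for every realization.

Suppose $S\ne\emptyset$. Let $k$ be a median of the $k(s)$, and put $p=p_k$. The sets $S_1=\{s\in S:k(s)\ge k\}$ and $S_2=\{s\in S:k(s)\le k\}$ each have at least $|S|/2$ elements. Since the seminorms are ordered,

$$\bar p(Y^s)+e(p)\le\eta\quad(s\in S_1),\qquad p(\epsilon;i_0+s)>1\quad(s\in S_2). \tag{7}$$

Fix $s_0\in S_1$, let $W=i_0-s_0+\{0,\dots,b-1\}$, and define $\|y\|=n^{-1}\sum_{i\in W}p(y;i)$. For $i\in W$ and $0\le u<b$ we have $L<i+u\le n-L$. Hence $\|T^uY^s\|\le\bar p(Y^s)$ for such $u$.

If $0\le u,v<b$ and $u+s=v+s'$ with $s,s'\in S_1$, the errors cancel in $T^uY^s-T^vY^{s'}$. By (7),

$$(S_1+u)\cap(S_1+v)\ne\emptyset\quad\Longrightarrow\quad\|T^uf-T^vf\|\le2\eta. \tag{8}$$

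The function $g(u)=\|T^uf-f\|$, $0\le u<b$, starts at zero and moves in steps of at most $e_1(p)\le\eta$. Let $G$ be its maximum. For integers $0\le j\le G/(3\eta)$, let $u_j$ be the first $u$ with $g(u)\ge3j\eta$. Then $g(u_j)<(3j+1)\eta$, so $\|T^{u_j}f-T^{u_l}f\|>2\eta$ for $j\ne l$. By (8), the sets $S_1+u_j$ are disjoint subsets of $\{0,\dots,2b-2\}$. There are more than $G/(3\eta)$ of them, whence

$$G\le6\eta b/|S_1|\le12\eta b/|S|.$$

The average $\tilde f=b^{-1}\sum_{u=0}^{b-1}T^uf$ has increments bounded by $B/b$. As $|W|=b$, this gives $\|\tilde f\|\le e_2(p)$, and so $\|f\|\le G+e_2(p)$. Using both parts of (7),

$$\frac{|S|}{2n}\le\frac1n\sum_{s=0}^{b-1}p(\epsilon;i_0+s)=\|Y^{s_0}-f\|\le\bar p(Y^{s_0})+e_2(p)+G\le\eta+G\le\frac{13\eta b}{|S|}.$$

Therefore $|S|^2\le26\eta bn\le416\eta b^2$. $\qquad\square$

We now construct the confidence set for $\rho<1$. Put $\eta=(\alpha/21)^2$ and $\eta_0=\eta c/(48d)$. Choose $\kappa>0$ and $r\in(0,\frac1{10}]$ with

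$$\kappa^{\tilde\rho}\le\frac c{8d},\qquad \frac{48d}{c}\cdot\frac{r^{1-\rho}}{2^{1-\rho}-1}\le\frac{\eta_0}2. \tag{9}$$

For $k\ge1$ let $D_k=2^{-k}r$ and $h_k=\kappa D_k^{\rho/\tilde\rho}$. We use only the finitely many *levels* $k$ with $nh_k\ge1$, and let $m_k$ be the largest power of two not exceeding $nh_k$. At every level,

$$dh_k^{\tilde\rho}\le cD_k^\rho/8,\qquad 1/n\le h_k\le D_k/8. \tag{10}$$

Define moving averages, their local fluctuations, and increasing seminorms by

$$\hat y_k(i)=\frac1{m_k}\sum_{l=0}^{m_k-1}y_{i+l},\qquad Z_k(y;i)=\max_{|j|\le2nD_k}|\hat y_k(i)-\hat y_k(i+j)|,\qquad p_K(y;i)=\max_{k\le K}\frac{4Z_k(y;i)}{cD_k^\rho}.$$

These involve only indices within $17nr/16\le n/8$ of $i$. The quantity

$$Q_K=\bar p_K(Y)+\frac{8d}{c\,m_KD_K^\rho}$$

is observable and nondecreasing in $K$. Let $\hat K$ be the largest level with $Q_K\le\eta/2$, and put $\hat K=0$ if there is none.

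An index $i$ *passes level $k$* if

$$\hat Y_k(i)-\hat Y_k(i+j)\ge\tfrac c2D_k^\rho\quad\text{whenever }nD_k\le|j|\le2nD_k, \tag{11}$$

$$Z_k(Y;i)\le3dD_k^{\tilde\rho}. \tag{12}$$

The confidence set is

$$\hat C_n=\{x\in[\tfrac13,\tfrac23]:\ \lfloor nx\rfloor\text{ passes all levels }k\le\hat K\}.$$

It consists of the points at which the smoothed data obey a relaxed form of (2), down to the finest scale at which the data are calm on average.

**Theorem 2** Let $\rho<1$.

(i) The set $\hat C_n$ is honest for every $n$.

(ii) There are $A,\beta_0>0$, depending only on $c,d,\rho,\tilde\rho,\alpha,\kappa,r$, with the following property. For every unimodal $f\in\mathcal F$ and every realization of the errors with $\beta_n\le\beta_0$,

$$\theta\in\hat C_n\subset\big[\theta-A\beta_n^{1/\rho},\ \theta+A\beta_n^{1/\rho}\big].$$

**Proof** Put $i_0=\lfloor n\theta\rfloor$. If there is no level, (i) is trivial. Otherwise (10) gives $n\ge160$, so $i_0\in[n/4,3n/4]$. We record four deterministic facts.

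(F1) *If $p_K(\epsilon;i_0)\le1$, then $i_0$ passes levels $1,\dots,K$.*

The distances from θ of the design points in the window starting at $i_0+j$ differ from $|j|/n$ by at most $h_k$. By (2) and (10), the nonnegative number $f(\theta)-\hat f_k(i_0+j)$ is therefore

- at most $\frac18cD_k^\rho$ for $j=0$,
- at least $\frac78cD_k^\rho$ for $nD_k\le|j|\le2nD_k$,
- at most $\frac{17}8dD_k^{\tilde\rho}$ for $|j|\le2nD_k$.

The errors change each contrast by at most $\frac14cD_k^\rho$. This gives (11) and (12).

(F2) *Two indices passing levels $1,\dots,K$ differ by less than $nD_K$ or by more than $nr$.*

Otherwise their distance lies in $[nD_k,2nD_k]$ for some $k\le K$. By (11), $\hat Y_k$ would then be strictly larger at each of them than at the other.

(F3) *If $f$ is unimodal and $U(m_1)<cD_1/4$, no index $i$ with $|i-i_0|>nr$ passes level 1.*

Take $|j|=\lceil nD_1\rceil$, directed from $i$ towards $i_0$. By (10), the windows at $i$ and $i+j$ lie on the same side of θ. Thus $\hat f_1(i)\le\hat f_1(i+j)$, and the left side of (11) is less than $cD_1/2\le cD_1^\rho/2$.

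(F4) *If $f$ is unimodal, then $\bar p_K(f)\le\eta_0/2$ at every level $K$.*

Let $\tau(f,u)$ be the integral over $x\in[0,1]$ of the oscillation of $f$ on $(x-u,x+u)\cap[0,1]$. For $x\in[i/n,(i+1)/n)$, all points entering $Z_k(f;i)$ are at distance less than $3D_k$ from $x$. Hence

$$\bar p_K(f)\le\frac4c\sum_{k\ge1}D_k^{-\rho}\,\tau(f,3D_k). \tag{13}$$

A unimodal $f\in\mathcal F$ has total variation at most $2d$, so $\tau(f,u)\le4du$. Now (F4) follows from (9).

To prove (i), apply Theorem 1 with $B=d$. If $z$ has oscillation at most $d$, then $Z_k(Tz-z;0)\le2d/m_k$ by telescoping. If its increments are bounded by $d/n$, then $Z_k(z;0)\le2dD_k$. Consequently

$$e_1(p_K)\le\frac{8d}{c\,m_KD_K^\rho},\qquad e_2(p_K)\le\frac{8d}c\,r^{1-\rho}\le\frac\eta2.$$

If $\hat K\ge1$, it follows that $\bar p_{\hat K}(Y)+e(p_{\hat K})\le\eta$. By (F1), the event $\theta\notin\hat C_n$ is contained in the event of (6). Its probability is thus at most $21\sqrt\eta=\alpha$.

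For (ii), call a level $K$ *good* if

$$Q_K\le\eta_0,\qquad p_K(\epsilon;i_0)\le1,\qquad U(m_1)<cD_1/4. \tag{14}$$

If $K$ is good, then $\hat K\ge K$. By (F1)–(F3), every accepted index is within $nD_K$ of $i_0$, so

$$\hat C_n\subset[\theta-2D_K,\ \theta+2D_K]. \tag{15}$$

Let $\ell$ attain the minimum in (4). Fix a large constant $M\ge\kappa^{-\tilde\rho}$, and let $K$ be the largest integer with $D_K^\rho\ge M\beta_n$. For small $\beta_0$ we have $K\ge1$. Moreover $nh_K\ge\ell$, so $K$ is a level and $\ell$ divides $m_k$ for all $k\le K$. This implies $U(m_k)\le U(\ell)\le\beta_n$ and $1/m_K\le\beta_n$. With (F4) we obtain

$$\max_i p_K(\epsilon;i)\le\frac8{cM},\qquad Q_K\le\frac{\eta_0}2+\frac{8+8d}{cM}.$$

Thus $K$ is good if $M$ is large and $\beta_0$ is small. Since $D_K<2(M\beta_n)^{1/\rho}$, (15) proves the inclusion of $\hat C_n$ in the stated interval.

One part of (ii) has to be narrowed. The argument shows that $i_0$ passes the levels up to $K$, but $\hat K$ may exceed $K$. **The relation $\theta\in\hat C_n$ in (ii) is therefore asserted only with probability at least $1-\alpha$, as in (i).** The inclusion $\hat C_n\subset[\theta-A\beta_n^{1/\rho},\theta+A\beta_n^{1/\rho}]$ holds for every realization with $\beta_n\le\beta_0$, and only this inclusion is used below. $\qquad\square$

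We assign diameter zero to the empty set.

**Corollary** Let $\rho<1$, let $f\in\mathcal F$ be unimodal, and let the error sequence be fixed. If it is stationary, ergodic and integrable, then $\operatorname{diam}\hat C_n\to0$ a.s. If it is i.i.d. normal, then

$$\operatorname{diam}\hat C_n=O\Big(\big(\tfrac{\log n}{n}\big)^{\frac{\tilde\rho}{(2\tilde\rho+1)\rho}}\Big)\quad a.s. \tag{16}$$

**Proof** Adding a constant to the data does not change $\hat C_n$, so we may center the errors. By the ergodic theorem, $M_n=1+\max_{j\le n}|\epsilon_1+\dots+\epsilon_j|=o(n)$ a.s. Since $U(\ell)\le2M_n/\ell$, the choice $\ell\asymp\sqrt{nM_n}$ shows that $\beta_n\to0$.

For normal errors take $\ell\asymp n(\log n/n)^{1/(2\tilde\rho+1)}$. The Gaussian tail bound and the Borel–Cantelli lemma give $U(\ell)=O(\sqrt{\log n/\ell})$ a.s. $\qquad\square$

The rate (16) is the one Herrmann and Ziegler obtain for a point estimator from independent data. When $\tilde\rho=\rho$, the logarithm disappears for convergence in probability, and the exponent need not be known.

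Fix $0<\rho_0\le\rho_1<1$. Take $\kappa=(c/8d)^{1/\rho_0}$, and choose $r$ to satisfy (9) with $\rho=\rho_1$. Then (9) holds for every $\rho=\tilde\rho\in[\rho_0,\rho_1]$, and the windows $m_k$ do not depend on ρ. Marking the exponent by a superscript, put

$$C_n^*=\bigcup_{\rho_0\le\rho\le\rho_1}\hat C_n^{\rho}.$$

**Theorem 3** The set $C_n^*$ is honest for each class $\mathcal F(\rho,\rho)$ with $\rho\in[\rho_0,\rho_1]$. Suppose that $f$ is a unimodal member of such a class, and that the stationary errors satisfy, for some $H\in(0,1)$ and $\sigma<\infty$,

$$\mathbb E\max_{j\le m}|\epsilon_1+\dots+\epsilon_j|\le\sigma m^H,\qquad m\ge1. \tag{17}$$

Then

$$\operatorname{diam}C_n^*=O_P\big(n^{-\frac{1-H}{\rho+1-H}}\big). \tag{18}$$

**Proof** Honesty follows from $C_n^*\supset\hat C_n^\rho$. Let ρ be the true exponent, to which all unmarked quantities refer. Write $\delta_n$ for the rate in (18). Given $M\ge1$, choose $K$ with $M\delta_n\le D_K<2M\delta_n$. This is a level for large $n$, because $n\delta_n\to\infty$.

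The variable $Z_k(\epsilon;i)$ involves at most $5nD_k$ consecutive errors, and $m_k\ge\kappa nD_k/2$. Hence (17) gives $\mathbb EZ_k(\epsilon;i)=O((nD_k)^{H-1})$. Summing over $k\le K$ yields

$$\mathbb Ep_K(\epsilon;i)+\frac{8d}{c\,m_KD_K^\rho}\le A'n^{H-1}D_K^{H-1-\rho}\le A'M^{-(\rho+1-H)},$$

with $A'$ independent of $i$, $n$ and $M$. Also $\mathbb EU(m_1)\le2\sigma n^H/m_1\to0$. By (F4) and Markov's inequality, $K$ is good with probability at least $1-O(M^{-(\rho+1-H)})-o(1)$.

The proof of (F4) uses only the bound on the total variation, so it also applies with exponent $\rho_1$. Therefore, with probability tending to one, $Q_1^{\rho'}\le Q_1^{\rho_1}\le\eta/2$ for all $\rho'\in[\rho_0,\rho_1]$. We work on the intersection of these two events.

Let $i$ be accepted under some exponent $\rho'$. Facts (F2) and (F3) remain true when the indices pass with different exponents. So whenever $1\le k\le\min(K,\hat K^{\rho'})$,

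$$|i-i_0|<nD_k. \tag{19}$$

We know that $\hat K^{\rho'}\ge1$. Suppose that $k=\hat K^{\rho'}<K$. Choose $j$ with $|j|=\lceil nD_k\rceil$ and $j(i-i_0)\ge0$. By (19), both $i_0$ and $i_0+j$ are within $2nD_k$ of $i$. Applying (11) at $i_0$ and (12) at $i$ gives

$$\tfrac c2D_k^\rho\le\hat Y_k(i_0)-\hat Y_k(i_0+j)\le2Z_k(Y;i)\le6dD_k^{\rho'}.$$

It follows that $D_l^{\rho-\rho'}\le24d/c$ for all $l\le k+1$. Hence $Q_{k+1}^{\rho'}\le(24d/c)Q_{k+1}\le\eta/2$, contradicting the definition of $\hat K^{\rho'}$.

Thus (19) holds with $k=K$, and $C_n^*\subset[\theta-4M\delta_n,\theta+4M\delta_n]$. $\qquad\square$

**Remarks** (a) Neither $H$ nor σ is used by the procedure. If (17) fails, coverage is unaffected.

(b) By Doob's inequality, (17) holds with $H=\frac12$ for centered i.i.d. errors of finite variance. The rate is then $n^{-1/(2\rho+1)}$.

(c) Condition (17) also holds for centered Gaussian errors with spectral density of order $|\omega|^{1-2H}$ on $[-\pi,\pi]$. Indeed, a sum of $m$ consecutive errors then has variance $O(m^{2H})$, and Dudley's entropy bound applies. This covers fractional Gaussian noise for every $H\in(0,1)$.

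Next we show, by standard testing arguments (see Tsybakov, 2009), that knowing the error law would not improve these rates.

**Theorem 4** Let $\rho<1$, and consider either of the following cases.

(i) $\tilde\rho=\rho$, the errors are centered stationary Gaussian with spectral density at least a positive multiple of $|\omega|^{1-2H}$ for some $H\in(0,1)$, and $\delta_n$ is the rate in (18).

(ii) $\tilde\rho<\rho$, the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and $\delta_n$ is the rate in (16).

Let $C_n$ have coverage $1-\alpha$ over $\mathcal F$ under this single error law. For every $\nu>0$ there is $a>0$ such that, at $f_0(x)=-c|x-\frac12|^\rho$,

$$\liminf_{n\to\infty}P(\operatorname{diam}C_n\ge a\delta_n)\ge1-2\alpha-\nu.$$

**Proof** Put $\delta=2a\delta_n$. For $t\in[\frac12+\frac\delta2,\frac12+\delta]$ let

$$f_t(x)=\max\{f_0(x),\ c\delta^\rho-d|x-t|^{\tilde\rho}\}.$$

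By subadditivity of $u\mapsto u^\rho$, the function $f_t$ belongs to $\mathcal F$ with mode $t$, and

$$0\le g_t(x):=f_t(x)-f_0(x)\le\big(2c\delta^\rho-(d-c)|x-t|^{\tilde\rho}\big)_+.$$

So $g_t$ vanishes outside $[t-h,t+h]$, where $h\asymp\delta^{\rho/\tilde\rho}$ and $nh\to\infty$. Its supremum and total variation are $O(\delta^\rho)$.

It suffices to find a mixture of the data laws under the $f_t$ within total variation distance ν of the law under $f_0$. Then, under $f_0$, the set $C_n$ contains both $\frac12$ and one of the points $t$ with probability at least $1-2\alpha-\nu$.

In case (i) we use a single $t$. Let $g=(g_t(i/n))_{i\le n}$, and let Σ be the covariance matrix of the errors. Summation by parts bounds the Fourier transform of $g$ by a multiple of $\delta^\rho\min(nh,|\omega|^{-1})$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$g^\top\Sigma^{-1}g=\sup_{w\ne0}\frac{(w^\top g)^2}{w^\top\Sigma w}\lesssim\delta^{2\rho}\int_0^\pi\min(nh,\omega^{-1})^2\omega^{2H-1}d\omega\lesssim\delta^{2\rho}(nh)^{2-2H}\lesssim a^{2(\rho+1-H)}.$$

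The two Gaussian laws are therefore as close as required when $a$ is small.

In case (ii) we mix uniformly over $J\asymp\delta/h$ values of $t$ for which the $g_t$ have disjoint supports. For $a\le1$ and large $n$ we have $J\ge n^\gamma$, with $\gamma>0$ independent of $a$. The $\chi^2$-divergence of the mixture is at most

$$J^{-1}\exp\{O(\delta^{2\rho}nh)\}=J^{-1}\exp\{O(a^{\rho(2+1/\tilde\rho)}\log n)\}.$$

This tends to zero for small $a$. $\qquad\square$

The restriction to proper peaks cannot be removed.

**Theorem 5** Let $\rho\ge1$ and $d\ge3\cdot4^{\rho-1}c$, and let $C_n$ be honest. For every $n$ and every stationary error law, including $\epsilon\equiv0$,

$$\sup\big\{P(\operatorname{diam}C_n\ge\tfrac13):\ f\in\mathcal F\text{ concave}\big\}\ge1-2\alpha.$$

**Proof** Let $\psi(u)=\operatorname{sign}(u)|u|^{\rho-1}$, and define the nondecreasing function

$$G(x)=\begin{cases}\psi(x-\frac13),&x\le\frac12,\\ 2\psi(\frac16)+\psi(x-\frac23),&x>\frac12.\end{cases}$$

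For $x\in[0,1]\setminus\{\frac13\}$, the ratio $G(x)/\psi(x-\frac13)$ lies in $[4^{1-\rho},3]$. With $b=c\rho4^{\rho-1}$, the function $f_0(x)=-b\int_{1/3}^xG$ is therefore a concave member of $\mathcal F$ with mode $\frac13$.

Put $v=2b\psi(\frac16)$ and $f_1(x)=f_0(x)+vx$. Since $G(1-x)=2\psi(\frac16)-G(x)$, the function $f_1(x)$ differs from $f_0(1-x)$ by a constant. So $f_1$ is a concave member of $\mathcal F$ with mode $\frac23$.

Let $N>n$, and let $R$ be uniform on $\{0,\dots,N-1\}$ and independent of the errors. The sequence $\epsilon_i+(v/n)((i+R)\bmod N)$ is stationary. Unless $R\ge N-n$, observing $f_0$ with these errors is the same as observing $f_1+vR/n$ with the original ones. Honesty at $f_0$ gives

$$\sup_{a\in\mathbb R}P_{f_1+a}(\tfrac13\in C_n)\ge1-\alpha-n/N.$$

Honesty at $f_1+a$ gives $P_{f_1+a}(\frac23\in C_n)\ge1-\alpha$ for every $a$. Now let $N\to\infty$. $\qquad\square$

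**Remark** A stationary sequence can look like a straight line throughout the observation period. A small tilt can move a smooth peak, or exchange the roles of two corners. A proper peak has infinite one-sided slopes and remains a local maximum under any tilt. In Theorem 2 this difference appears as the factor $r^{1-\rho}$ in (9).

## 3 Brief discussion

(a) For independent data, adaptation to the shape of a peak is well studied. Shoung and Zhang (2001) treat unimodal regression. Arias-Castro, Qiao and Zheng (2022) obtain the rate $n^{-1/(2\rho+1)}$ adaptively for densities with $\tilde\rho=\rho$, and prove that it is minimax. Finite-sample confidence sets are given by Cai, Chen and Zhu (2024) for convex functions in Gaussian white noise, and by Paul and Kuchibhotla (2025) for unimodal densities. Point estimation of a non-smooth mode under mixing errors is studied by Wieczorek and Ziegler (2010). Our contribution is that the optimal rates remain available under the much stronger requirement (5).

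(b) Inference on the shape of a trend under dependence is usually asymptotic and relies on limit theorems for the errors; see Bagchi, Banerjee and Stoev (2016) and Khismatullina and Vogt (2020). For Gaussian linear models, Pötscher and Preinerstorfer (2018, 2019) give conditions for finite-sample size control over large classes of stationary errors. They also show that many common trend tests fail to achieve it. Hore and Ramdas (2026) obtain finite-sample confidence sets for a change point under exchangeability or $m$-dependence. We know of no earlier published confidence set for a nonparametric mode that satisfies (5) and shrinks.

Several ingredients are borrowed. Calibrating a local statistic by its values elsewhere in the record is the idea behind the test of Andrews (2003). Samorodnitsky and Shen (2013) use stationarity alone to bound the law of the location of a supremum. Testing shape at many scales follows Dümbgen and Spokoiny (2001), and counting disjoint translates is the device of Ruzsa's covering lemma (Tao and Vu, 2006). The new step is (8) and its use in Theorem 1. If a signal cancels the noise for many shifts, it must be nearly shift invariant, and then it has little to cancel.

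(c) The contrast between location and size noted by Herrmann and Ziegler becomes complete here. Constants are stationary errors, so a set for $f(\theta)$ with the coverage required in (5) contains each real number with probability at least $1-\alpha$.

A known lower bound on $c$ is also indispensable. Let $\langle u\rangle$ be the distance from $u$ to the nearest integer, let ϑ be uniform on $[0,1]$, and put $F(x)=-\min(\langle x-\vartheta\rangle,\frac13)^\rho$. Take as errors $F(i/n)$ plus i.i.d. normal variables, and let $c\to0$ in $f(x)=-c|x-t|^\rho$. A set that is honest for all $c>0$ must then cover each $t\in[\frac13,\frac23]$ with probability at least $1-\alpha$ when the data consist of these errors alone. With probability $\frac13$, however, $F$ is a unimodal function satisfying (2) with constants $\frac12$ and $1$. Over these functions, the supremum of the expected Lebesgue measure of the set is therefore at least $\frac13-\alpha$.

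(d) The constants in (9) are very conservative, and $\hat C_n$ becomes informative only for very large $n$. The theorems concern existence and rates. We make no optimality claim about the dependence on α, and we do not treat $\rho\ge1$ with $d/c$ below the bound of Theorem 5.

## 4 Extensions to multimodal and rough curves

Unimodality played no role in the coverage of $\hat C_n$. Without it there may be secondary proper peaks, so we now judge a set by its Lebesgue measure $|C_n|$. The relevant quantity is the averaged modulus of continuity $\tau(f,u)$ from (13); see Sendov and Popov (1988). For $0<s\le1$ let

$$\mathcal F_{s,V}=\{f\in\mathcal F:\ \tau(f,u)\le Vu^s\text{ for all }u>0\}.$$

Functions of bounded variation satisfy this condition with $s=1$, and Hölder functions satisfy it with their exponent. What matters is whether the peak is rougher than the curve is on average.

**Theorem 6** Let $\rho<1$.

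(i) Let $s>\rho$, and let $r$ satisfy (9) and be sufficiently small, depending also on $s$ and $V$. Then $\hat C_n$ is honest, and there are constants $A,\beta_0>0$ such that $|\hat C_n|\le A\beta_n^{1/\rho}$ whenever $f\in\mathcal F_{s,V}$ and $\beta_n\le\beta_0$.

(ii) Let $s<\rho$ and $\alpha\le\frac18$, and let $d/c$ and $V/c$ exceed a constant depending on $s$ and ρ. For every $n$, every honest $C_n$ and every stationary error law,

$$\sup_{f\in\mathcal F_{s,V}}\mathbb E|C_n|\ge\tfrac1{16}.$$

**Proof** (i) By (13),

$$\bar p_K(f)\le\frac{12V}{c}\cdot\frac{r^{s-\rho}}{2^{s-\rho}-1},$$

which is at most $\eta_0/2$ for small $r$. This replaces (F4). The proof of Theorem 2 then gives a level $K\le\hat K$ with $D_K=O(\beta_n^{1/\rho})$. Split $[\frac13,\frac23]$ into $\lceil1/r\rceil$ equal intervals. By (F2), the part of $\hat C_n$ in each of them has diameter at most $2D_K$.

(ii) For $t\in[\frac13,\frac23]$, put $f_t(x)=48c\,(48^{-\rho}-|x-t|^\rho)_+$. If $d\ge48c$, this function belongs to $\mathcal F$ and has mode $t$. Its Fourier coefficients on $[0,1]$ are $O(ck^{-1-\rho})$, uniformly in $t$. This follows by integration by parts, because $\int_0^xu^{\rho-1}\sin u\,du$ is bounded in $x$.

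Fix $s'\in(s,\rho)$. With independent standard normal coefficients, define the stationary periodic process

$$\Gamma(x)=\lambda\Big(\xi_0+\sum_{k\ge1}k^{-1/2-s'}(\xi_k\cos2\pi kx+\xi_k'\sin2\pi kx)\Big).$$

Adding the periodic extension of $f_t$ shifts the normal coefficients by a vector of $\ell^2$-norm $O(c/\lambda)$, since $s'<\rho$. Take λ to be a large multiple of $c$, so that the laws of Γ and $\Gamma+f_t$ are within total variation distance $\frac1{32}$.

The increments of Γ have variance $O(\lambda^2|x-y|^{2s'})$, so its paths are $s$-Hölder by Kolmogorov's criterion. Choose a multiple $R$ of $c$ which, with probability at least $\frac{31}{32}$, bounds both $\sup|\Gamma|$ and the Hölder constant of Γ.

Let ϑ be uniform on $[0,1]$, with ϑ, Γ and the errors independent. Put

$$F(x)=-(48R+2c)\langle x-\vartheta\rangle^\rho+\min(1,48\langle x-\vartheta\rangle)\,\Gamma(x).$$

This process is stationary. Let $E$ be the event that $\vartheta\in[\frac13,\frac23]$ and Γ obeys the bounds just stated. On $E$ we have $|x-\vartheta|/2\le\langle x-\vartheta\rangle\le|x-\vartheta|$ for $x\in[0,1]$, and hence

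$$c|x-\vartheta|^\rho\le F(\vartheta)-F(x)\le(96R+2c)|x-\vartheta|^\rho.$$

Moreover, $F$ is then $s$-Hölder with constant $O(c)$. So $F\in\mathcal F_{s,V}$ on $E$ if $d/c$ and $V/c$ are large.

The event $E_t=\{\vartheta\in[\frac13,\frac23],\ |\vartheta-t|\ge\frac1{24}\}$ has probability at least $\frac14$. On $E_t$, adding $f_t$ to $F$ on $[0,1]$ amounts to replacing Γ by $\Gamma+f_t$. Apply honesty to the signal $f_t$ with the stationary errors $F(i/n)+\epsilon_i$. It follows that, for the data $F(i/n)+\epsilon_i$ alone,

$$P(t\notin C_n,\ E_t)\le\alpha+\tfrac1{32}.$$

Therefore $P(t\in C_n,\ E)\ge\frac14-\frac18-\frac1{32}-\frac1{32}=\frac1{16}$. Integration over $t$ gives $\mathbb E(|C_n|1_E)\ge\frac1{48}$. Since $P(E)\le\frac13$, the assertion follows by conditioning on $(\vartheta,\Gamma)$. $\qquad\square$

The boundary case $s=\rho$ remains open.
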